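\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Reflected Gaussian processes with sublinear variance]
{Extremes of reflected Gaussian processes with sublinear variance on a discrete grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
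Let $Q_{\delta,X}$ be the stationary reflected process on the grid
$G_\delta=\{0,\delta,2\delta,\dots\}$, driven by a centered Gaussian process $X$ with stationary
increments. Assume that the variance $\sigma^2$ of $X$ is smooth, regularly varying with index
$2\alpha>0$, and $\sigma^2(t)=o(t)$. For fixed $T$ we find the exact asymptotics of
$\pk{\inf_{t\in[0,T]\cap G_\delta}Q_{\delta,X}(t)>u}$ as $u\to\infty$, a problem that D\c{e}bicki and
Jasnovidov left open even on the logarithmic scale. The answer is governed by the smallest ball in
$L^2$ containing the variables $X(t)$, $t\in[0,T]\cap G_\delta$. For the supremum we remove their
additional assumption at $\alpha=1/2$ and obtain asymptotics uniform in all $T\ge0$.
If $\alpha<1/2$ and the covariances of the increments are negative and monotone, as for fractional
Brownian motion with $H<1/2$, we also treat the infimum for $T=O((u/\sigma^2(u))^{2/3})$. A new
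explicit factor appears at the upper end of this range.

\medskip
\noindent{\bf Key Words:} Gaussian process; storage process; discrete grid; exact asymptotics;
high minima; equilibrium measure.

\section{Introduction}

Let $X(t)$, $t\ge0$, be a centered Gaussian process with stationary increments, continuous sample paths,
$X(0)=0$ and variance function $\sigma^2$. For $c,\delta>0$ the stationary content of a discrete-time
queue with input $X$ and service rate $c$ is represented by
\[
Q_{\delta,X}(t)=\sup_{s\in[t,\infty)\cap G_\delta}\big(X(s)-X(t)-c(s-t)\big),
\qquad t\in G_\delta=\{0,\delta,2\delta,\dots\}.
\]
With $[0,T]_\delta=[0,T]\cap G_\delta$, this paper concerns the behaviour as $u\to\infty$ of
\begin{equation}\label{psi}
\psi^{\sup}_{T,\delta}(u)=\pk{\sup_{t\in[0,T]_\delta}Q_{\delta,X}(t)>u},\qquad
\psi^{\inf}_{T,\delta}(u)=\pk{\inf_{t\in[0,T]_\delta}Q_{\delta,X}(t)>u}.
\end{equation}

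In continuous time, the tail of the stationary distribution was found in \cite{HP99,Die}, suprema over
intervals were studied in \cite{Pit,HP04,DL}, and infima in \cite{DK,DL}. On a grid, the tail of
$Q_{\delta,X}(0)$ for fractional Brownian input is due to \cite{KP,Jas}.
The closest earlier work is that of D\c{e}bicki and Jasnovidov \cite{DJ}. For $\sigma^2$ smooth and
regularly varying with index $2\alpha\in(0,2)$, and fixed $T$, they showed that the form of the
asymptotics of \eqref{psi} depends on
\[
\varphi=\lim_{u\to\infty}\sigma^2(u)/u\in[0,\infty].
\]
Their results are complete for $\varphi>0$. For $\varphi=0$ two gaps remain. The theorem on the supremum
excludes $\alpha=1/2$, unless $\sigma^2(u)/u$ decays at least like a specified multiple of
$(\ln u)^{-1/2}$. For the infimum there is only an upper bound, and the logarithmic asymptotics of
$\psi^{\inf}_{T,\delta}(u)/\pk{Q_{\delta,X}(0)>u}$ is not determined.

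We close both gaps and let the horizon grow. Under the basic regularity assumption of \cite{DJ}
(condition {\bf A} below) and $\varphi=0$, we obtain:
\begin{itemize}
\item the asymptotics of $\psi^{\sup}_{T,\delta}(u)$, uniformly in $T\in[0,\infty)$ (Theorem \ref{Tsup});
\item the exact asymptotics of $\pk{\min_{t\in K}Q_{\delta,X}(t)>u}$ for every fixed finite set $K$,
and hence those of $\psi^{\inf}_{T,\delta}(u)$ and of all order statistics for fixed $T$
(Theorem \ref{Tinf}, Corollary \ref{Cord});
\item the exact asymptotics of $\psi^{\inf}_{T,\delta}(u)$ for $T=O((u/\sigma^2(u))^{2/3})$, if in
addition $\alpha<1/2$ and the increments have negative monotone covariances (Theorem \ref{Tlong}).
\end{itemize}

Tilting by an optimally weighted average of the process is a known tool for high minima of Gaussian
processes, see \cite{AMS,WCS,HN,DHN}. The constants we obtain have the structure familiar from
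Gaussian orthant tails \cite{HH}. Those results concern a fixed Gaussian vector or process.
Here we face a union of many orthant events whose correlations tend to one, and in Theorem \ref{Tlong}
their dimension grows as well.

{\it Outline of the paper.} Section \ref{s2} contains the assumptions, the notation and the tail of
$Q_{\delta,X}(0)$. The main results are stated in Section \ref{s3} and applied to two families of inputs
in Section \ref{s4}. All proofs are in Section \ref{s5}.

\section{Notation and preliminary results}\label{s2}

We write $v(t)=\sigma^2(|t|)$ and denote by $\Psi$ the standard normal survival function.
The following assumption is taken from \cite{DJ}.

\medskip\noindent
{\bf A}: $\sigma^2$ is regularly varying at $\infty$ with index $2\alpha\in(0,2)$, it is of class $C^2$ on
$(0,\infty)$, and its first two derivatives are ultimately monotone.

\medskip\noindent
We work with $\varphi=0$, so that $\alpha\le1/2$. Put $t_*=\frac{\alpha}{c(1-\alpha)}$ and
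\[
m(u)=\inf_{s>0}\frac{u+cs}{\sigma(s)},\qquad
\theta(u)=\frac{u(1+ct_*)}{\sigma^2(ut_*)},\qquad
L(u)=\frac{\sqrt{2\pi\alpha}\,u}{\delta c(1-\alpha)^{3/2}m(u)} .
\]
The condition $\varphi=0$ says that $\theta(u)\to\infty$. For $\rho\ge0$ let
\[
m(u,\rho)=\inf_{s>0:\ \sigma(s)>\rho}\frac{u+cs}{\sqrt{\sigma^2(s)-\rho^2}} .
\]

Under {\bf A} the increments $X(j\delta)-X((j-1)\delta)$, $j\ge1$, are linearly independent. Otherwise
their spectral measure would have finite support, which gives $v(k\delta)=bk^2+O(1)$ for some $b\ge0$ and
contradicts {\bf A}. Let $K\subset G_\delta$ be finite and nonempty. For a probability vector $\mu$ on $K$
write $X_\mu=\sum_t\mu_tX(t)$. The function
\[
\mu\mapsto\frac12\sum_{t,t'\in K}\mu_t\mu_{t'}v(t-t')=\sum_{t\in K}\mu_tv(t)-\var X_\mu
\]
is strictly concave. From now on $\mu$ denotes its unique maximizer and $\rho_K^2$ its maximum.
With $U(s)=\sum_t\mu_tv(s-t)$ we have
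\[
\var(X(s)-X_\mu)=U(s)-\rho_K^2,\qquad d(t):=2\rho_K^2-U(t)\ge0\quad(t\in K),
\]
and $d=0$ on $I=\{t:\mu_t>0\}$, by the first-order conditions. Thus $X_\mu$ is the center and $\rho_K$ the
radius of the smallest ball in $L^2$ containing $\{X(t):t\in K\}$.

Let $\nu_K=|I|-1$ and $J=\{t\in K\setminus I:d(t)=0\}$, and fix $t_0\in I$. Let $D_K$ be the determinant
of the covariance matrix of $(X(t)-X(t_0))_{t\in I\setminus\{t_0\}}$, with $D_K=1$ if $\nu_K=0$. Define
\[
\cC_K=\frac{\pk{X(t)>X(t_0),\ t\in J\ \big|\ X(t)=X(t_0),\ t\in I}}
{(2\pi)^{\nu_K/2}\sqrt{D_K}\,\prod_{t\in I}\mu_t}\in(0,\infty).
\]
The numerator equals $1$ if $J=\emptyset$, and $\cC_K$ does not depend on $t_0$.

For growing horizons we use the covariances of the increments,
\[
\gamma_k=\tfrac12\big(v((k+1)\delta)-2v(k\delta)+v((k-1)\delta)\big),\qquad k\in\Z,
\]
and the assumption

\medskip\noindent
{\bf C}: $\alpha<1/2$ and $\gamma_1\le\gamma_2\le\gamma_3\le\dots<0$.

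\medskip\noindent
The next statement is \cite[Theorem 2.1]{DJ} if $\alpha<1/2$. For $\alpha=1/2$ it was known under the
growth restriction in \cite[Remark 3.2]{DJ}.

\begin{theo}\label{T0}
If {\bf A} holds and $\varphi=0$, then $\pk{Q_{\delta,X}(0)>u}\sim L(u)\Psi(m(u))$ as $u\to\infty$.
\end{theo}

\section{Main Results}\label{s3}

We start with the supremum. By $[\cdot]$ we denote the integer part.

\begin{theo}\label{Tsup}
If {\bf A} holds and $\varphi=0$, then, as $u\to\infty$, uniformly in $T\in[0,\infty)$,
\[
\psi^{\sup}_{T,\delta}(u)\sim1-\exp\Big(-\big(1+[T/\delta]\big)L(u)\Psi(m(u))\Big).
\]
\end{theo}

For fixed $T$ the right-hand side is equivalent to $(1+[T/\delta])L(u)\Psi(m(u))$. Hence
\cite[Theorem 3.1]{DJ} is valid without the condition {\bf B} imposed there.
Next we turn to the infimum.

\begin{theo}\label{Tinf}
If {\bf A} holds and $\varphi=0$, then for every fixed finite nonempty $K\subset G_\delta$
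\begin{equation}\label{main}
\pk{\min_{t\in K}Q_{\delta,X}(t)>u}\sim\cC_K\,\theta(u)^{-\nu_K}L(u)\,\Psi\big(m(u,\rho_K)\big),
\qquad u\to\infty .
\end{equation}
Moreover, $m^2(u,\rho)-m^2(u)=(\rho^2+o(1))\theta^2(u)$ for each $\rho\ge0$. In particular, for fixed
$T\ge\delta$ and $K=[0,T]_\delta$, formula \eqref{main} gives the exact asymptotics of
$\psi^{\inf}_{T,\delta}(u)$, and
\begin{equation}\label{log}
\ln\frac{\psi^{\inf}_{T,\delta}(u)}{\pk{Q_{\delta,X}(0)>u}}\sim-\frac12\rho_K^2\,\theta^2(u).
\end{equation}
\end{theo}

\begin{remark}
The bound of \cite[Proposition 3.4]{DJ} corresponds to \eqref{log} with $\rho_K$ replaced by
$\frac12\max_{t\in[0,T]_\delta}\sigma(t)$, which is half the diameter of $\{X(t):t\in K\}$. The radius can be
strictly larger, see Section \ref{s4}. Together with \cite[Theorems 3.1 and 3.3]{DJ} for $\varphi>0$,
Theorems \ref{Tsup} and \ref{Tinf} determine the asymptotics of both probabilities in \eqref{psi}, for fixed
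$T$, under {\bf A} alone.
\end{remark}

Let $N_u=\#\{t\in[0,T]_\delta:Q_{\delta,X}(t)>u\}$. The event $\{N_u\ge k\}$ means that the $k$-th largest
value of $Q_{\delta,X}$ on $[0,T]_\delta$ exceeds $u$.

\begin{korr}\label{Cord}
Assume {\bf A} and $\varphi=0$, and fix $T\ge0$ and $1\le k\le1+[T/\delta]$. Let $(\rho,\nu)$ be the
lexicographically smallest value of $(\rho_K,\nu_K)$ over $K\subset[0,T]_\delta$ with $|K|\ge k$, and let
$\mathcal K$ be the family of these $K$ that attain it. Then
\[
\pk{N_u\ge k}\sim\Big(\sum_{K\in\mathcal K}(-1)^{|K|-k}\binom{|K|-1}{k-1}\cC_K\Big)
\theta(u)^{-\nu}L(u)\Psi(m(u,\rho)),\qquad u\to\infty,
\]
and the constant in parentheses is positive.
\end{korr}

When $K$ grows with $u$, the level and the tilting parameter have to be adapted to $K$. For
$s\in\cD_u=[ut_*/2,2ut_*]$ put
\begin{equation}\label{h}
\bar t=\sum_t\mu_tt,\qquad w(s)=U(s)-\rho_K^2,\qquad
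\vt(s)=\frac{u+c(s-\bar t)}{w(s)},\qquad h(s)=\frac{(u+c(s-\bar t))^2}{2w(s)} .
\end{equation}
Let $s_u$ be the minimizer of $h$ on $\cD_u$ (see Lemma \ref{L1}), and set $m_K=\sqrt{2h(s_u)}$ and
$\theta_K=\vt(s_u)$. For $K=\{0,\delta,\dots,n\delta\}$ let $\Gamma_n=(\gamma_{i-j})_{i,j=1}^n$ and
\[
y_u=\Big(\tfrac{\theta_K}{2}\big(v(s_u-(j-1)\delta)-v(s_u-j\delta)\big)-c\delta\Big)_{j=1}^n .
\]
Finally, with $\mathfrak f(\lambda)=\sum_k\gamma_ke^{ik\lambda}$ and $\mathrm B$ the Beta function, define under
{\bf A} and {\bf C}
\[
\kappa=\mathrm B\big(\tfrac12-\alpha,\tfrac12-\alpha\big)^2\,\mathrm B(2+2\alpha,2+2\alpha)\,
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos\lambda}{\mathfrak f(\lambda)}\,d\lambda\in(0,\infty).
\]

\begin{theo}\label{Tlong}
Assume {\bf A} and {\bf C}. Let $\delta\le T_u=O(\theta(u)^{2/3})$, $n=[T_u/\delta]$ and $K=[0,T_u]_\delta$.
Then $I=K$, $D_K=\det\Gamma_n$ and, as $u\to\infty$,
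\[
\psi^{\inf}_{T_u,\delta}(u)\sim\cC_K\,\theta_K^{-n}L(u)\Psi(m_K)\,
\exp\Big(-\frac12y_u^\top\Gamma_n^{-1}y_u-\kappa\frac{n^3}{\theta^2(u)}\Big).
\]
If also $T_u=O(\sqrt u)$, which is automatic for $\alpha>1/8$, then $y_u^\top\Gamma_n^{-1}y_u\to0$.
\end{theo}

Within this range, the factor $\exp(-\kappa n^3/\theta^2(u))$ tends to one if and only if
$T_u=o(\theta(u)^{2/3})$. We do not treat the infimum over longer horizons.

\section{Examples}\label{s4}

\subsection{Fractional Brownian motion.}
Let $\sigma^2(t)=t^{2H}$ with $H<1/2$. Condition {\bf C} holds because
\[
\gamma_k=-H(1-2H)\delta^{2H}\int_{-1}^1(1-|x|)(k+x)^{2H-2}dx,\qquad k\ge1 .
\]
We have $\theta(u)=u^{1-2H}/((1-H)t_*^{2H})$, so Theorem \ref{Tlong} covers $T_u=O(u^{2(1-2H)/3})$.
The substitution $s=ut_*x$ gives $m^2(u,\rho)=m^2(u)F(\rho^2(ut_*)^{-2H})$, where
\[
F(y)=\inf_{x^{2H}>y}\frac{(1-H+Hx)^2}{x^{2H}-y}=1+y+\frac{1-2H}{1-H}y^2+O(y^3),\qquad y\downarrow0.
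\]

\begin{korr}\label{Cfbm}
Let $X$ be a fractional Brownian motion with $H<1/2$. Fix $T\ge0$ and put $n=[T/\delta]$, $K=[0,T]_\delta$.
As $u\to\infty$,
\[
\frac{\psi^{\inf}_{T,\delta}(u)}{\pk{Q_{\delta,X}(0)>u}}\sim\cC_K\,\theta(u)^{-n}
\exp\Big(-\frac{m^2(u)}2\Big(F\Big(\frac{\rho_K^2}{(ut_*)^{2H}}\Big)-1\Big)\Big),
\]
and $\pk{N_u\ge k}\sim(n+2-k)\psi^{\inf}_{(k-1)\delta,\delta}(u)$ for $1\le k\le n+1$.
\end{korr}

For $H>1/3$ the exponential may be replaced by $\exp(-\rho_K^2\theta^2(u)/2)$. For $H\le1/3$ and $n\ge1$,
further terms of $F$ contribute. If $n=2$, then $\mu=(1,\,2-4^H,\,1)/(4-4^H)$ and
\[
\rho_K^2=\frac{\delta^{2H}}{4-4^H}>\frac{\sigma^2(2\delta)}4,\qquad
\cC_K=\frac{(4-4^H)^{5/2}}{\pi2^H(2-4^H)\delta^{2H}} .
\]
So the exponent in \cite[Proposition 3.4]{DJ} is not sharp already for three points.

\subsection{Nearly linear variance.}
For $b>0$ let $\sigma^2(t)=\int_0^t(1+\ln(1+x))^{-b}dx$. The integrand is completely monotone, so
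$\sigma^2$ is a mixture of the Ornstein--Uhlenbeck variograms $1-e^{-yt}$, $y>0$. It is therefore the variance of a
Gaussian process with stationary increments, which has a continuous version since $\sigma^2(t)\le t$.
Condition {\bf A} holds with $\alpha=1/2$ and $\varphi=0$, and $\theta(u)\sim2c\ln^bu$.
For $b<1/2$ none of the asymptotic formulas of \cite{DJ} applies, whereas Theorems \ref{T0}, \ref{Tsup} and \ref{Tinf}
apply for all $b>0$. For instance, $K=\{0,\delta\}$ has $\mu=(\frac12,\frac12)$ and
$\rho_K=\sigma(\delta)/2$, so that
\[
\psi^{\inf}_{\delta,\delta}(u)\sim\frac{2L(u)}{\sqrt{2\pi}\,c\,\sigma(\delta)\ln^bu}\,
\Psi\big(m(u,\sigma(\delta)/2)\big).
\]
By \eqref{log}, for $b<1/2$ the ratio $\psi^{\inf}_{T,\delta}(u)/\pk{Q_{\delta,X}(0)>u}$ with fixed
$T\ge\delta$ tends to zero more slowly than any power of $u$.

\section{Proofs}\label{s5}

Throughout this section {\bf A} holds and $\varphi=0$. Replacing $X(t)$ by $X(\delta t)$ and $c$ by $c\delta$,
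we assume that $\delta=1$. We write $Q=Q_{1,X}$ and $W(t)=X(t)-ct$, and drop the argument $u$ of $m,\theta,L$.
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $u$, of $n$ and of the running
indices. The letter $a$ denotes such a constant, which may change from line to line.

We use standard facts on regular variation \cite[Sections 1.5--1.7]{BGT}. The ratio $v(ux)/v(u)$ tends to
$|x|^{2\alpha}$ uniformly on bounded sets. The monotone density argument, applied to $v$ and to $v'$, gives
\begin{equation}\label{rv}
tv'(t)/v(t)\to2\alpha,\qquad t^2v''(t)/v(t)\to2\alpha(2\alpha-1),\qquad t\to\infty .
\end{equation}
In particular $v'$ ultimately decreases to $0$. Since $v(k)>0$ for all integers $k\ge1$, it follows that
\begin{equation}\label{conc}
v(k)\gtrsim k^\alpha,\qquad v(k)/k\gtrsim v(l)/l\qquad(k\in\mathbb N,\ l\ge k).
\end{equation}
Hence $\sum_{k\ge1}e^{-a\theta^2v(k)}\to0$ for every $a>0$. Note also that
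\[
m\asymp u/\sigma(u),\qquad L\asymp\sigma(u),\qquad m\asymp\theta L,\qquad m^2\asymp u\theta,
\]
so that $\theta=o(m)$ and $m=o(u)$.

For each $\ve>0$ there is $\ve'>0$ such that, for large $u$,
\begin{equation}\label{far}
\inf_{s>0:\,|s/u-t_*|\ge\ve}\frac{u+cs}{\sigma(s)}\ge(1+\ve')m,\qquad
\sum_{k\ge1:\,|k/u-t_*|\ge\ve}\Psi\Big(\frac{u+ck}{\sigma(k)}\Big)\le e^{-(1+\ve')m^2/2}.
\end{equation}
Indeed, for $s\le Ru$ we use uniform convergence and the fact that $(1+cx)x^{-\alpha}$ has its unique minimum
at $t_*$. For $s>Ru$, with $R$ large, Potter's bound gives $(u+cs)/\sigma(s)\gtrsim m(s/u)^{1/4}$.
Powers of $u$ are absorbed because $m^2/u\to\infty$.

In the first two lemmas $K=K_u$ is any nonempty subset of $\{0,\dots,n\}$, where
$1\le n=n_u=O(\theta^{2/3})$. We use the notation \eqref{h} and put
\[
x_s=(s-s_u)/L,\qquad S=\{s\in\Z:|s-s_u|\le m\}.
\]
For $t\in[0,n]$ let
\[
e_s(t)=\tfrac12\vt(s)\big(U(s)-v(s-t)\big)-c(t-\bar t),
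\]
so that $\mu\cdot e_s:=\sum_t\mu_te_s(t)=0$. We write $\nabla f=(f(j)-f(j-1))_{j=1}^n$.

\begin{lem}\label{L1}
For large $u$ the minimizer $s_u$ is unique, $s_u\sim ut_*$ and $m_K\sim m$. Uniformly in $s\in S$,
\[
\vt(s)\sim\theta,\qquad h(s)-h(s_u)=(\pi+o(1))x_s^2,\qquad |\ln(\vt(s)/\theta_K)|\lesssim|x_s|/m,
\]
\begin{equation}\label{e}
\|\nabla e_{s_u}\|_\infty\lesssim n/u,\qquad\|\nabla(e_s-e_{s_u})\|_\infty\lesssim|x_s|/m .
\end{equation}
Also $\vt(s)w'(y)=2c+o(1)$ uniformly in $s\in S$ and $|y-s_u|\le m$, and
\begin{equation}\label{lap}
\sum_{s\in S}e^{h(s_u)-h(s)+o(1+x_s^2)}\sim L,\qquad
\sum_{s\in(\cD_u\cap\Z)\setminus S}e^{h(s_u)-h(s)}\lesssim Le^{-a\theta^2},
\end{equation}
where the $o(\cdot)$ is any error term uniform in $s\in S$.
\end{lem}

Put $Y_s=X(s)-X_\mu$ and $V(t)=X(t)-X_\mu$ for $t\in K$. Define
\[
M_s=\max_{t\in K}\big(V(t)+e_s(t)-\tfrac12\vt(s)d(t)\big),\qquad
\Xi(s)=\vt(s)\sqrt{2\pi w(s)}\ \E\big[e^{-\vt(s)Y_s};\,Y_s>M_s\big].
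\]
The expression under the maximum has $\mu$-average zero, so $M_s\ge0$. The next lemma is the key step.
Its error is measured in terms of $\theta$, which may grow arbitrarily slowly.

\begin{lem}\label{L2}
As $u\to\infty$,
\[
\pk{\min_{t\in K}Q(t)>u}=(1+o(1))\Psi(m_K)\sum_{s\in S}e^{h(s_u)-h(s)}\,\Xi(s)
+O\big(L\Psi(m_K)e^{-a\theta^2}\big).
\]
\end{lem}

For $f,g\in\R^{\{0,\dots,n\}}$ let $q(f,g)=(\nabla f)^\top\Gamma_n^{-1}\nabla g=f^\top\Omega g$ and
$q(f)=q(f,f)$.

\begin{lem}\label{L3}
Assume {\bf C} and let $K=\{0,\dots,n\}$. Uniformly in $n\ge1$:
\begin{itemize}
\item[(i)] $\mu_t\gtrsim1/n$ for all $t\in K$;
\item[(ii)] $q(f)\lesssim\|f\|_2^2$, $\ q(f)\lesssim n^2\|\nabla f\|_\infty^2/v(n)$ and $\ q(1/\mu)\lesssim n^2v(n)$.
\end{itemize}
Moreover,
\begin{itemize}
\item[(iii)] $n^{-3}\sum_{t\in K}\Omega_{tt}\mu_t^{-2}\to2\kappa$ as $n\to\infty$.
\end{itemize}
\end{lem}

The lemmas are proved in Section \ref{slem}.

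\subsection{Proof of Theorems \ref{T0} and \ref{Tsup}.}
Theorem \ref{T0} is the case $T=0$ of Theorem \ref{Tsup}. We use Lemma \ref{L1} with $K=\{0\}$, for which
$w=v$ and $m_K=m$. Put
\[
z_k=\frac{u+ck}{\sigma(k)},\qquad\pi_k=\Psi(z_k),\qquad A_{t,k}=\{W(t+k)-W(t)>u\}.
\]
We shall use the inequality
\begin{equation}\label{mills}
\Psi(y)\le\Psi(x)e^{-(y^2-x^2)/2},\qquad y\ge x\ge0 .
\end{equation}
By \eqref{far} and \eqref{lap}, $\sum_{k\in S}\pi_k\sim L\Psi(m)$ and $\sum_{k\notin S}\pi_k=o(L\Psi(m))$.
Let $T=T_u$ be arbitrary and $\Lambda=(1+[T])L\Psi(m)$. Then $\psi^{\sup}_{T,1}(u)$ equals, up to
$o(\Lambda)$, the probability of the union of the events $A_{t,k}$ with $0\le t\le T$ and $k\in S$.

Let $\phi_r$ be the standard bivariate normal density with correlation $r$. Berman's interpolation
argument (the proof of \cite[Theorem 4.2.1]{LLR}) shows the following. For a Gaussian vector with standard
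components $Z_i$ and correlations $r_{ij}$, and events $A_i=\{Z_i>z_i\}$,
\begin{equation}\label{berman}
\Big|\pk{\bigcap_iA_i^c}-\prod_i\pk{A_i^c}\Big|\le\sum_{i<j}|\cov(1_{A_i},1_{A_j})|,\qquad
\cov(1_{A_i},1_{A_j})=\int_0^{r_{ij}}\phi_y(z_i,z_j)\,dy .
\end{equation}

Take $(t,k)\ne(t',k')$ with $k,k'\in S$, and put $i=t'-t$ and $j=i+k'-k$. The correlation $r$ of the two
increments satisfies
\[
2\sigma(k)\sigma(k')\,r=v(k-i)+v(k'+i)-v(i)-v(j).
\]
If both events occur, the sum of the two standardized increments exceeds $z_k+z_{k'}$. Together with
\eqref{mills} and $z_k,z_{k'}\ge m$, this yields
\begin{equation}\label{pair}
|\cov(1_{A_{t,k}},1_{A_{t',k'}})|\le(\pi_k+\pi_{k'})e^{-m^2(1-r)/4}.
\end{equation}
We distinguish three ranges of $i$.

\emph{Range $|i|\le\ve u$, with $\ve$ small.} Then $|j|\le2\ve u$ and
\begin{align*}
2\sigma(k)\sigma(k')(1-r)=v(i)+v(j)&+\big[v(k)+v(k+j-i)-v(k-i)-v(k+j)\big]\\
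&-(\sigma(k)-\sigma(k'))^2 .
\end{align*}
By \eqref{rv} the last two terms are $O((i^2+j^2)v(u)/u^2)$, and by \eqref{conc} this is
$O(\ve(v(i)+v(j)))$. For small $\ve$ we get $m^2(1-r)\gtrsim\theta^2(v(i)+v(j))$. So the sum of
$e^{-m^2(1-r)/4}$ over $(i,j)\ne(0,0)$ in this range tends to zero.

\emph{Range $\ve u<|i|\le u^4$.} For $|i|\le Ru$ and $y=|i|/(ut_*)$, uniform convergence and the concavity
of $x^{2\alpha}$ give
\[
r=\tfrac12\big(|1-y|^{2\alpha}+(1+y)^{2\alpha}\big)-y^{2\alpha}+o(1)\le(1-y^{2\alpha})_++o(1).
\]
For $|i|>Ru$, with $R$ large, the covariance is a mixed second difference of $v$ at arguments of order $|i|$.
By \eqref{rv} and \eqref{conc},
\begin{equation}\label{rfar}
|r|\lesssim\frac{u^2v(i)}{i^2v(u)}\lesssim\frac u{|i|}.
\end{equation}
Hence $1-r\ge a$ in the whole range, and the sum of $e^{-m^2(1-r)/4}$ over it is $O(u^5e^{-am^2})=o(1)$.

\emph{Range $|i|>u^4$.} Here $|r|m^2\to0$ by \eqref{rfar}. The integral in \eqref{berman} is then
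$O(|r|e^{-(z_k^2+z_{k'}^2)/2})=o(\pi_k\pi_{k'})$.

Altogether the sum of covariances in \eqref{berman} is $o(\Lambda+\Lambda^2)$, while the product there equals
$e^{-(1+o(1))\Lambda}$. This proves the claim along sequences for which $\Lambda$ is bounded. If
$\Lambda\to\infty$, then $\psi^{\sup}_{T,1}(u)\to1$ by the bounded case and monotonicity in $T$. Passing to
subsequences, we obtain the uniform statement. \qed

\subsection{Proof of Theorem \ref{Tinf} and Corollary \ref{Cord}.}
We first derive a formula for $\Xi(s)$, $s\in S$, that is valid for all $K$ as in Lemma \ref{L2}. Write
$\vt=\vt(s)$ and $w=w(s)$. For $z\in\R^K$ let $\phi(z)$ be the density of
$(X(t)-X(t_0))_{t\in K\setminus\{t_0\}}$ at $(z_t-z_{t_0})_{t\in K\setminus\{t_0\}}$, with $\phi=1$ if $|K|=1$.
Given $V$, the variable $Y_s$ is normal with some variance $\tilde w>0$ and mean $\ell_s(V)$, where $\ell_s$ is
a linear form on $\R^K$ that vanishes on constants. The regression is determined by
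\begin{equation}\label{g}
g_s(t):=\cov(Y_s,V(t))=\tfrac12\big(U(s)-v(s-t)-d(t)\big).
\end{equation}
Change variables to $z_t=Y_s-V(t)-e_s(t)$, $t\in K$. Then $Y_s=\mu\cdot z$, and the map
$z\mapsto(\mu\cdot z,(z_t-z_{t_0})_{t\ne t_0})$ has determinant $\pm1$. Since $\phi$ is even,
\begin{equation}\label{Xi}
\Xi(s)=\vt\sqrt{\frac w{\tilde w}}\int_{\{z_t>-\vt d(t)/2,\ t\in K\}}
e^{-\vt\mu\cdot z}\,\phi(z+e_s)\,e^{-R_s(z)}dz,
\end{equation}
where $R_s(z)=(\mu\cdot z+\ell_s(z+e_s))^2/(2\tilde w)$.

Now let $K$ be fixed and let $s\in S$ vary arbitrarily with $u$. By \eqref{e} and $\mu\cdot e_s=0$ we have
$e_s\to0$. By \eqref{g} the coefficients of $\ell_s$ are bounded, so $\tilde w=w+O(1)\to\infty$.
Substitute $z_t=y_t/\vt$ for $t\in I$. The new integrand is bounded by a constant times
\[
\exp\Big(-\sum_{t\in I}\mu_ty_t-\sum_{t\notin I}|z_t-y_{t_0}/\vt|\Big)
\le\exp\Big(-\frac12\sum_{t\in I}\mu_ty_t-\sum_{t\notin I}|z_t|\Big)
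\]
for large $u$. The constraints for $t\notin I\cup J$ disappear in the limit, and $R_s\to0$ pointwise.
Dominated convergence gives
\[
\vt^{\nu_K}\Xi(s)\to\frac1{\prod_{t\in I}\mu_t}\int_{\R^{K\setminus I}}\phi(0_I,z)\,1_{\{z_t>0,\ t\in J\}}dz=\cC_K .
\]
By Lemma \ref{L2} and \eqref{lap}, $\pk{\min_KQ>u}\sim\cC_K\theta^{-\nu_K}L\Psi(m_K)$.

By Taylor's formula, $w(s)=v(s-\bar t)-\rho_K^2+O(v(u)/u^2)$ on $\cD_u$. By \eqref{far}, the infimum defining
$m(u,\rho)$ is attained, and only at points $s\sim ut_*$. Thus $m_K^2=m^2(u,\rho_K)(1+O(u^{-2}))$. As $m=o(u)$, we get
$\Psi(m_K)\sim\Psi(m(u,\rho_K))$, which proves \eqref{main}. Finally, for $s\sim ut_*$,
\[
\frac{(u+cs)^2}{v(s)-\rho^2}-\frac{(u+cs)^2}{v(s)}=(\rho^2+o(1))\theta^2 .
\]
Evaluating this at the minimizers of the two terms gives $m^2(u,\rho)-m^2=(\rho^2+o(1))\theta^2$, and
\eqref{log} follows.

For Corollary \ref{Cord} we use the inclusion--exclusion formula
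\[
\pk{N_u\ge k}=\sum_{K\subset[0,T]_1,\ |K|\ge k}(-1)^{|K|-k}\binom{|K|-1}{k-1}\pk{\min_{t\in K}Q(t)>u}.
\]
By Theorem \ref{Tinf} the sets outside $\mathcal K$ are negligible. The constant is positive because
$\pk{N_u\ge k}\ge\pk{\min_KQ>u}$ for $K\in\mathcal K$. \qed

\subsection{Proof of Theorem \ref{Tlong} and Corollary \ref{Cfbm}.}
By passing to subsequences we may assume that $n^3/\theta^2\to\tau\in[0,\infty)$. By Lemma \ref{L3}(i), $I=K$ and
$d=0$ on $K$. Hence $D_K=\det\Gamma_n$ and $\phi(z)=(2\pi)^{-n/2}D_K^{-1/2}e^{-q(z)/2}$. Let $\eta_t$, $t\in K$,
be independent standard exponential variables and $\xi_t=\eta_t/(\vt(s)\mu_t)$. Then \eqref{Xi} reads
\begin{equation}\label{Xi2}
\Xi(s)=\cC_K\,\vt(s)^{-n}\sqrt{w/\tilde w}\ \E\exp\big(-\tfrac12q(\xi+e_s)-R_s(\xi)\big).
\end{equation}
All estimates below are uniform in $s\in S$. Write $e=e_{s_u}$, $\Delta=e_s-e$ and $\ve_u=n/m\to0$. Note that
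$\nabla e=y_u$. By \eqref{e} and Lemma \ref{L3}(ii),
\begin{equation}\label{qe}
q(e)\lesssim\frac{n^4}{u^2v(n)},\qquad q(\Delta)\lesssim\ve_u^2x_s^2,\qquad
|q(e,\Delta)|\lesssim\frac{n^3|x_s|}{um}=o(1)|x_s| .
\end{equation}
The first bound gives the last assertion of the theorem.

\emph{The term $q(\xi)$.} Put $\xi'=\xi-\E\xi$. By Lemma \ref{L3},
\[
q(\E\xi)\lesssim\frac{n^2v(n)}{\theta^2}\to0,\qquad
\E q(\xi')=\frac1{\vt(s)^2}\sum_t\frac{\Omega_{tt}}{\mu_t^2}\to2\kappa\tau .
\]
For the second limit we use (i) and (ii) if $\tau=0$, and (iii) if $\tau>0$. The $\xi'_t$ are independent and
centered with fourth moments $O((n/\theta)^4)$, and $\|\Omega\|\lesssim1$. Therefore
\[
\var q(\xi')\lesssim(n/\theta)^4\sum_{t,t'}\Omega_{tt'}^2\lesssim n^5/\theta^4\to0 .
\]
So $q(\xi)\to2\kappa\tau$ in probability and in mean.

\emph{The term $\zeta=q(\xi,e)$.} We have
$(\E\zeta)^2\le q(\E\xi)q(e)\lesssim n^6/(\theta^2u^2)\lesssim\theta^2/u^2\to0$. Moreover
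$\zeta-\E\zeta=\sum_tb_t(\eta_t-1)$ with
\[
\sum_tb_t^2\lesssim(n/\theta)^2\|\Omega e\|_2^2\lesssim(n/\theta)^2q(e)\to0 .
\]
Hence $\zeta\to0$ in $L^2$ and $\E e^{-2\zeta}\to1$.

\emph{The term $R_s$.} We have $\ell_s(f)=q(g_s,f)$ and $w-\tilde w=q(g_s)$. By \eqref{g},
$\|\nabla g_s\|_\infty\lesssim1/\theta$, so $q(g_s)\lesssim n^2/\theta^2\to0$. Thus $\tilde w\sim w$ and
\[
\E R_s(\xi)\lesssim\frac{n^2}{\theta^2}\big(1+\E q(\xi)+q(e)+q(\Delta)\big)=o(1+x_s^2).
\]

Since $2|q(\xi,\Delta)|\le\ve_uq(\xi)+q(\Delta)/\ve_u$, the bounds \eqref{qe} give
\[
\big|q(\xi+e_s)-q(e)-q(\xi)-2\zeta\big|\le\ve_uq(\xi)+o(1+x_s^2)
\]
with a deterministic last term. To bound the expectation in \eqref{Xi2} from below we use Jensen's inequality.
To bound it from above we drop $R_s\ge0$ and note that $\exp(-\frac{1-\ve_u}2q(\xi)-\zeta)$ is bounded in $L^2$
and tends to $e^{-\kappa\tau}$ in probability. In addition,
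$n|\ln(\vt(s)/\theta_K)|\lesssim\ve_u|x_s|$ by Lemma \ref{L1}. Consequently
\[
\Xi(s)=\cC_K\,\theta_K^{-n}\exp\big(-\tfrac12q(e)-\kappa\tau+o(1+x_s^2)\big).
\]
By Hadamard's inequality $\cC_K\ge(2\pi v(1))^{-n/2}$, and $q(e)\lesssim n$. Hence
$\cC_K\theta_K^{-n}e^{-q(e)/2}\ge e^{-O(n\ln\theta)}=e^{-o(\theta^2)}$. So the error term in Lemma \ref{L2} is
negligible, and \eqref{lap} completes the proof of the theorem.

The first claim of Corollary \ref{Cfbm} follows from Theorem \ref{Tinf} and Lemma \ref{L3}(i). For the second,
recall that the optimal vector of a block of $k$ consecutive integers is unique and has full support.
Transporting it in increasing order to a $k$-element set that is not a block strictly increases
$\sum\mu_t\mu_{t'}v(t-t')$. Also, a block of $k+1$ integers has a strictly larger radius than a block of $k$.
So $\mathcal K$ in Corollary \ref{Cord} consists of the $n+2-k$ blocks of $k$ integers. \qed

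\subsection{Proofs of the lemmas.}\label{slem}

\begin{proof}[Proof of Lemma \ref{L1}]
Since $n=o(u)$, we have $\rho_K^2=o(v(u))$. By \eqref{rv}, $w(ux)/v(u)\to x^{2\alpha}$ in $C^2[t_*/2,2t_*]$.
Therefore $h(ux)v(u)/u^2$ converges in $C^2$ to $h_0(x)=(1+cx)^2/(2x^{2\alpha})$. This function has its unique
minimum at $t_*$, and
\[
h_0''(t_*)/h_0(t_*)=2c^2(1-\alpha)^3/\alpha .
\]
It follows that $s_u$ is unique, $s_u\sim ut_*$, $m_K\sim m$, and $h(s)-h(s_u)\gtrsim x_s^2$ on $\cD_u$.
For $s\sim ut_*$ we get $\vt(s)\sim\theta$ and
\[
h''(s)\sim\frac{c^2(1-\alpha)^3m^2}{\alpha u^2}=\frac{2\pi}{L^2}.
\]
This gives the expansion of $h$. As $L\to\infty$ and $m/L\asymp\theta\to\infty$, it also gives \eqref{lap}.

The equation $h'(s_u)=0$ reads $\theta_Kw'(s_u)=2c$. At arguments asymptotic to $ut_*$,
\[
|\vt'|\lesssim\theta/u,\qquad|v'|+|w'|\lesssim1/\theta,\qquad|v''|+|w''|\lesssim1/(u\theta).
\]
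Moreover $\partial_te_s(t)=\frac12\vt(s)v'(s-t)-c$, and $w'(s_u)$ is an average of the values $v'(s_u-t)$,
$t\in K$. The remaining claims follow from the mean value theorem, since $|s-s_u|/u\asymp|x_s|/m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $A_s=\{W(s)-W(t)>u\text{ for all }t\in K\}$. For $s\in S$ this event implies $\min_KQ>u$.
Conversely, suppose that $\min_KQ>u$, and let $t$ maximize $W$ on $K$. Then $W(s)-W(t)>u$ for some $s>t$, and
$A_s$ occurs. By \eqref{far}, the possibility $s\notin\cD_u$ has probability at most
$(n+1)e^{-(1+\ve')m^2/2}=O(\Psi(m_K)e^{-\theta^2})$. For $s\in\cD_u$, averaging with $\mu$ shows that
$A_s\subset\{Y_s>u+c(s-\bar t)\}$, so $\pk{A_s}\le\Psi(\sqrt{2h(s)})$. By \eqref{mills} and \eqref{lap},
\begin{equation}\label{red}
\pk{\min_{t\in K}Q(t)>u}=\pk{\bigcup_{s\in S}A_s}+O\big(L\Psi(m_K)e^{-a\theta^2}\big).
\end{equation}

Fix $s\in S$ and write $\vt=\vt(s)$, $w=w(s)$. We have
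\[
A_s=\big\{Y_s-u-c(s-\bar t)>V(t)-c(t-\bar t)\text{ for all }t\in K\big\}.
\]
Under the measure with density $e^{\vt Y_s-h(s)}$, the process $X$ is shifted by $\vt\cov(Y_s,X(\cdot))$.
In particular $Y_s$ is shifted by $u+c(s-\bar t)$, and $V(t)$ by $\vt g_s(t)$ with $g_s$ as in \eqref{g}. Hence
\begin{equation}\label{tilt}
\pk{A_s}=e^{-h(s)}\E\big[e^{-\vt Y_s};Y_s>M_s\big]=\Pi(s)\Xi(s),
\end{equation}
where $\Pi(s)=e^{-h(s)}/(\vt\sqrt{2\pi w})\sim\Psi(m_K)e^{h(s_u)-h(s)}$ uniformly on $S$.

Let $F_s=\{W(s')<W(s)\text{ for all }s'\in S\setminus\{s\}\}$. These events are disjoint, so
\begin{equation}\label{sand}
\sum_{s\in S}\big(\pk{A_s}-\pk{A_s\setminus F_s}\big)\le\pk{\bigcup_{s\in S}A_s}\le\sum_{s\in S}\pk{A_s}.
\end{equation}
For $s+k\in S$, $k\ne0$, put $Z_k=X(s+k)-X(s)$. Under the shift, $W(s+k)-W(s)$ becomes $Z_k$ plus
\[
\tfrac12\vt\big(w(s+k)-w(s)-v(k)\big)-ck=-\tfrac12\vt v(k)+o(|k|)\le-\tfrac13\theta v(k).
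\]
Here we used Lemma \ref{L1}, and the bound $|k|\lesssim\theta v(k)$ from \eqref{conc}. Therefore
\begin{equation}\label{bad}
\pk{A_s\setminus F_s}\le e^{-h(s)}\E\big[e^{-\vt Y_s};\ Y_s>M_s,\ Z_k\ge\theta v(k)/3\text{ for some }k\ne0\big].
\end{equation}

Complete $Y_s/\sqrt w$ to an orthonormal basis of the linear span of $Y_s$ and $V(t)$, $t\in K$. Let
$\cN^2=Y_s^2/w+\chi^2$ be the sum of the squares of the basis variables. Then $\chi^2$ is independent of $Y_s$
and has at most $n$ degrees of freedom. Given $(V,Y_s)$, the variable $Z_k$ is normal with variance at most
$v(k)$ and mean at most $\sqrt{v(k)}\,\cN$. Put $a_0=\min_{k\ge1}\sigma(k)/6>0$.

On $\{\cN\le a_0\theta\}$, the conditional probability that $Z_k\ge\theta v(k)/3$ for some $k$ is at most
$\sum_{k\ne0}e^{-\theta^2v(k)/72}=o(1)$. By \eqref{tilt}, this part of \eqref{bad} is $o(\pk{A_s})$.
Since $M_s\ge0$, the part on $\{\cN>a_0\theta\}$ is at most
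\[
e^{-h(s)}e^{-a_0^2\theta^2/4}\ \E e^{\chi^2/4}\ \E\big[e^{-\vt Y_s+Y_s^2/(4w)};Y_s>0\big]
\le2^{n/2}e^{-a_0^2\theta^2/4}\,\Pi(s).
\]
Finally, $n=o(\theta^2)$ and $\sum_{s\in S}\Pi(s)\sim L\Psi(m_K)$. The claim follows from \eqref{red},
\eqref{tilt} and \eqref{sand}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Put $p_k=-\gamma_k>0$ for $k\ne0$. By {\bf C} and \eqref{rv}, $p_k$ is nonincreasing in $|k|$ and
$p_k\asymp v(k)/k^2$. Since $\sum_{|k|<N}\gamma_k=v(N)-v(N-1)\to0$, we have $\sum_{k\ne0}p_k=\gamma_0$, and $v$
is strictly increasing on the nonnegative integers. We extend functions on $K$ by zero. For finitely
supported $f$ on $\Z$ define
\[
\cL f(i)=\sum_j\gamma_{i-j}f_j=\sum_{j\ne i}p_{i-j}(f_i-f_j),\qquad
\cE(f)=\sum_if_i\cL f(i)=\frac12\sum_{i\ne j}p_{i-j}(f_i-f_j)^2 .
\]
Note that $2\cL\mu(i)=U(i+1)-2U(i)+U(i-1)$.

\emph{Step 1: $\mu$ has full support.} If $i\notin I$, then $\cL\mu(i)<0$. So $U$ would exceed $2\rho_K^2$ in any
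gap between two points of $I$. By the monotonicity of $v$, it also exceeds $2\rho_K^2$ at $\min I-1$ and at
$\max I+1$. As $U\le2\rho_K^2$ on $K$, we get $I=K$. Thus $U$ is constant on $K$, and
\begin{equation}\label{harm}
\cL\mu=0\ \text{ on }\{1,\dots,n-1\},\qquad\cL\mu>0\ \text{ on }\{0,n\}.
\end{equation}
By uniqueness, $\mu_i=\mu_{n-i}$.

\emph{Step 2: comparison with the uniform distribution.} Let $G_j=\sum_{i\in K,\,i<j}(\mu_i-\frac1{n+1})$ and
$j'=n+1-j$. Then $G$ vanishes outside $\{1,\dots,n\}$ and $G_{j'}=-G_j$. Let $U_0$ be the analogue of $U$ for the
uniform distribution on $K$. Summation by parts gives, for $1\le j<(n+1)/2$,
\[
2\cL G(j)=(U-U_0)(j)-(U-U_0)(j-1)=\frac{v(j')-v(j)}{n+1}>0 .
\]
Suppose that the minimum of $G$ over $\{j<(n+1)/2\}$ is negative and attained at $j$. For every other
$i<(n+1)/2$, the terms $i$ and $i'$ contribute
\[
(p_{j-i}-p_{j-i'})(G_j-G_i)+2p_{j-i'}G_j<0
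\]
to $\cL G(j)$. The term $j'$ and the central term, if there is one, are negative too. This contradiction shows that
\begin{equation}\label{cdf}
\mu_0+\dots+\mu_{j-1}\ge j/(n+1),\qquad1\le j\le(n+1)/2 .
\end{equation}

\emph{Step 3: proof of {\rm(i)}.} By symmetry and \eqref{cdf} it suffices to consider $1\le i\le n/2$. Let
$B=\{j:|j-i|<i/2\}\subset\{1,\dots,n-1\}$. For $j\in B$, \eqref{harm} and \eqref{cdf} give
\[
\cL(\mu1_B)(j)=\sum_{k\notin B}p_{j-k}\mu_k\ge p_{2i}\sum_{k\le i/2}\mu_k\gtrsim\frac{v(i)}{in}.
\]
The function $b_j=(1-2|j-i|/i)_+$ vanishes outside $B$. By Karamata's theorem and $0<2\alpha<1$,
\[
\cL b\le\sum_{k\ne0}p_k\min(1,2|k|/i)\lesssim v(i)/i .
\]
For a small constant $a$, the function $f=\mu1_B-ab/n$ therefore satisfies $\cL f\ge0$ on $B$ and vanishes
outside $B$. It cannot have a negative minimum, so $\mu_i\ge a/n$.

\emph{Step 4: proof of {\rm(ii)}.} For $i\in K$ put $\bar p_i=\sum_{j\notin K}p_{i-j}$. Then
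$\bar p_i\gtrsim v(n)/n$ and $\sum_{i\in K}\bar p_i=\cE(1_K)=v(n+1)$. For $f$ supported on $K$ we have
$\cE(f)\ge\sum_i\bar p_if_i^2$. Hence $\|\Gamma_n^{-1}\|\lesssim n/v(n)$, which gives the second bound.

Since $p_k\gtrsim k^{-2}$, we have $\mathfrak f(\lambda)=2\sum_{k\ge1}p_k(1-\cos k\lambda)\gtrsim|\lambda|$ on
$[-\pi,\pi]$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
q(f)=\sup_{b\in\R^{\{1,\dots,n\}}}\big(2\,b\cdot\nabla f-\cE(b)\big)
\le\frac1{2\pi}\int_{-\pi}^\pi|\hat f(\lambda)|^2\frac{|1-e^{i\lambda}|^2}{\mathfrak f(\lambda)}d\lambda
\lesssim\cE(f)\le2\gamma_0\|f\|_2^2 .
\end{equation}
This gives the first bound.

For the third bound we test \eqref{harm} against a negative power of $\mu$, as in Moser's method. Let $f=1/\mu$
on $K$. We have $(\mu_i-\mu_j)(f_i^3-f_j^3)\le-3(f_i-f_j)^2$, and so
\[
0\le\sum_{i\in K}f_i^3\cL\mu(i)\le-\frac32\sum_{i\ne j\in K}p_{i-j}(f_i-f_j)^2+\sum_{i\in K}\bar p_if_i^2 .
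\]
Therefore $\cE(f)\le\frac43\sum_i\bar p_if_i^2\lesssim n^2v(n)$ by (i), and \eqref{var} applies.

\emph{Step 5: proof of {\rm(iii)}.} By \cite{PS} (see \cite{Bj} for uniqueness), for $0<2\alpha<1$ the energy
$\iint|x-y|^{2\alpha}$ has exactly one maximizer among probability measures on $[0,1]$, with density
\[
\beta(x)=\frac{(x(1-x))^{-1/2-\alpha}}{\mathrm B(\frac12-\alpha,\frac12-\alpha)} .
\]
Since $v(nx)/v(n)\to|x|^{2\alpha}$ uniformly on $[-1,1]$, every weak limit point of the measures with masses
$\mu_t$ at $t/n$ is a maximizer. So these measures converge weakly to $\beta(x)dx$.

To strengthen this convergence, let $f_i=\omega_i\mu_i$ with $\omega_i=\min(i,n-i)$. By \eqref{harm},
$\sum_i\omega_i^2\mu_i\cL\mu(i)=0$. Hence
\[
\cE(f)=\frac12\sum_{i\ne j\in K}p_{i-j}(\omega_i-\omega_j)^2\mu_i\mu_j\le\max_{1\le k\le n}k^2p_k\lesssim v(n).
\]
Split $\{0,\dots,n-1\}$ into $N$ consecutive blocks $B$ of size $n/N+O(1)$, and let $\bar f_B$ be the average of
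$f$ on $B$. Then
\[
\limsup_{n\to\infty}\frac1n\sum_B\sum_{i\in B}(f_i-\bar f_B)^2
\le\limsup_{n\to\infty}\frac{\cE(f)}{n\min_B|B|p_{|B|}}\lesssim N^{2\alpha-1}.
\]
By weak convergence, the averages $\bar f_B$ tend to the corresponding averages of the continuous function
$\min(x,1-x)\beta(x)$. Letting $N\to\infty$, we see that $f_{[nx]}$ tends to this function in $L^2[0,1]$. So
$n\mu_{[nx]}\to\beta(x)$ in measure.

Finally, $\Omega_{tt}=q(1_{\{t\}})$, and trigonometric polynomials are dense in $L^2(\mathfrak f\,d\lambda)$.
So the first inequality in \eqref{var} becomes an equality in the limit:
\[
\Omega_{tt}\to\frac1\pi\int_{-\pi}^\pi\frac{1-\cos\lambda}{\mathfrak f(\lambda)}d\lambda
\qquad\text{as }\min(t,n-t)\to\infty .
\]
Both $\Omega_{tt}$ and $(n\mu_t)^{-2}$ are bounded. The claim follows by bounded convergence, because
$\int_0^1\beta^{-2}=\mathrm B(\frac12-\alpha,\frac12-\alpha)^2\,\mathrm B(2+2\alpha,2+2\alpha)$.
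\end{proof}

\end{document}
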